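# Identification of Second-Order PDE Models from Noisy Data at the Minimax Rate and Minimal Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We select and estimate the terms of a polynomial equation $u_t=F(u,u_x,u_{xx})$ from one solution, observed with Gaussian noise of level $\sigma$ on an $M\times N$ grid. Zhao, Huo and Mei state a guarantee at the scale $N^{-3/7+r}\log N$, assuming four derivatives and mutual incoherence. We construct a two-stage estimator that works at the scale $\sigma/\sqrt{MN}+M^{-s}+N^{-s}$ for every Hölder smoothness $s\ge 9/4$, under a restricted eigenvalue condition. This rate is minimax whenever $M=O(N)$. For $s<9/4$, no estimator attains the parametric rate. The threshold lies far below the $17/4$ derivatives needed to estimate the integral of a squared second derivative of an unconstrained function. The reason is that the second-order terms are either small enough to be harmless or large enough to regularize the solution. The guarantee is uniform over forward, backward and vanishing diffusion.

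## 1. Introduction

Many evolution laws are short combinations of terms from a known list. The PDE identification problem asks which terms are present, and with what coefficients, given noisy samples of one solution. We work in the setting of Zhao, Huo and Mei (2021), abbreviated ZHM. With the domain rescaled to $\Omega=[0,1]^2$, the data are

$$u_i^n=u(x_i,t_n)+e_i^n,\qquad e_i^n\overset{\text{i.i.d.}}{\sim}N(0,\sigma^2),\quad 0\le i<M,\ 0\le n<N. \tag{1.1}$$

The function $u$ solves

$$u_t=F_{\beta^*}(Du),\qquad Du=(u,u_x,u_{xx}),\qquad F_\beta=\sum_{j=1}^K\beta_jf_j, \tag{1.2}$$

where $f_1,\dots,f_K$ are the monomials of degree at most $p$ in three variables, and $p\ge2$ is fixed. Order two is the order covered by the cubic splines of ZHM. The initial and boundary values are unknown.

Theorems 3.1 and 3.2 of ZHM concern a Lasso applied to spline derivatives. They state that it selects no false term, and has coefficient error of order $N^{-3/7+r}\log N$ for $0<r<3/7$. The probability of correct selection is $P_\mu-O(Ne^{-N^r})$, where $P_\mu$ is the probability that the estimated features are incoherent.

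Two obstacles stand between this statement and the parametric rate. First, integration by parts cannot remove the derivatives from a feature such as $u_{xx}^2$. Second, the type of the equation is unknown. It may be of first order, or parabolic in either time direction with an arbitrarily small diffusion coefficient, so no fixed regularity theorem applies.

### 1.1 Literature Review

Earlier work on the functional estimation stage falls into three groups.

**(F1) Pointwise derivatives.** ZHM use splines. He et al. (2021) use local polynomials and obtain signed support recovery at the scale $N^{-2/7+c}\log N$.

**(F2) Weak forms.** Messenger and Bortz (2021, 2022) move derivatives onto test functions. They prove selection consistency, even for nonsmooth solutions, for libraries with terms of the form $\partial^\alpha g(u)$. Such libraries exclude $u_x^2$ and $u_{xx}^2$.

**(F3) Parametric rates.** Gugushvili and Klaassen (2012) obtain the parametric rate for ordinary differential equations. The closest result for PDEs is that of Atchadé and Mukherjee (2026). They debias an unconstrained Sobolev estimate of $u$ and prove asymptotic normality for general nonlinear equations under random design. Their aim is inference for a fixed parameter, rather than term selection or minimal smoothness. Estimating our features without using the equation is costly: already for a density $g$ of one variable, the parametric rate for $\int (g'')^2$ requires smoothness $17/4$ (Bickel and Ritov, 1988).

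For the model identification stage, we distinguish two approaches.

**(M1) Lasso under incoherence.** This is the approach of ZHM and He et al. (2021).

**(M2) Constrained $\ell_1$ minimization.** We follow Candès and Tao (2007), with a condition in the style of Bickel, Ritov and Tsybakov (2009).

Several other tools are borrowed. Estimating a polynomial functional from independent copies of the data is classical (Nemirovski, 2000; Koltchinskii and Li, 2023). Smoothing along an estimated flow is in the spirit of Le Pennec and Mallat (2005). Our transport estimate is an elementary paralinearization (Bony, 1981), and the mixture lower bound follows the method of Ingster and Suslina (2003).

### 1.2 Our Contributions

**(1)** We prove selection and estimation guarantees at the scale $\sigma/\sqrt{MN}+M^{-s}+N^{-s}$ for all $s\ge9/4$. For $M\asymp N$ and fixed $\sigma$, the comparison with ZHM is as follows.

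| | ZHM | This paper |
|---|---|---|
| Smoothness | $4$ | $9/4$ |
| Condition on features | incoherence | weighted restricted eigenvalue |
| Probability | $P_\mu-O(Ne^{-N^r})$ | $1-O(e^{-N^r})$ |
| Error and detectable signal | $N^{-3/7+r}\log N$ | $N^{-1+r/2}$ |

**(2)** We prove a matching lower bound for all noise levels and confidence levels when $M=O(N)$.

**(3)** We prove that $9/4$ is the exact threshold for the parametric rate. The lower bound uses only first-order equations. Thus adding all second-order terms to the library costs no smoothness at all.

Our estimator differs from that of ZHM, and we do not claim their linear running time. Its constants are chosen for ease of proof.

Section 2 defines the method and Section 3 states the theory. Section 4 treats the equations studied by ZHM, and Section 5 concludes. All proofs are in the Supplementary Material.

## 2. Proposed Method

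Write $F_\beta=G+\varepsilon H$. Here $G(v_0,v_1)$ collects the monomials free of $v_2$, and $\varepsilon$ is the Euclidean norm of the remaining coefficients. Set $H=0$ if $\varepsilon=0$. The symbols $G,\varepsilon,H$ refer to $\beta^*$, and $\tilde G,\tilde\varepsilon,\tilde H$ refer to a current estimate $\tilde\beta$. Derivatives in $v_0,v_1,v_2$ are denoted by $\partial_0,\partial_1,\partial_2$.

Constants, including those in $\lesssim$ and $\asymp$, depend only on $p$ and on $s,L,\kappa,C_0$ from Section 3.1. For a function $A$ on $\mathbb R$, the symbol $A_j$ denotes both $jA(j\,\cdot)$ and convolution with it in $x$. The method has a tuning parameter $\eta$, which plays the role of an effective noise level.

### 2.1 Functional Estimation Stage

**Independent copies.** Split the time indices into residue classes modulo $26p+1$. On each subgrid, form the piecewise tensor-product Lagrange interpolant, using $\lceil s\rceil$ neighboring nodes in each direction. Extend it by zero outside $\Omega$. This gives $26p+1$ independent random functions, called copies.

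**Test functions.** Fix a small constant $d>0$ and a finite $d$-net $\{z_i\}$ of $[4d,1-4d]^2$. Let $\phi_i\ge0$ be translates of a smooth function with integral one, supported in the discs $B(z_i,d)$. Given a copy $U$, the responses are $y_i=-\langle U,\partial_t\phi_i\rangle$.

**A smoother along characteristics.** Fix $\psi\in C_c^\infty(-1,1)$ with integral one and vanishing moments of orders $1,\dots,250$. Put

$$A=(\psi_2+\psi)',\qquad B(x)=\int_{-\infty}^x(\psi_2-\psi).$$

Both kernels have compact support and mean zero. The moments of $B$ vanish up to order $249$, and $A_jB_j=\psi_{2j}\psi_{2j}-\psi_j\psi_j$.

The smoother depends on frequencies $1\le\ell\le k$ and on a velocity field $\tilde c$. Let $X(\cdot\,;x,t)$ solve $X'(t')=-\tilde c(X(t'),t')$ with $X(t)=x$. For a fixed smooth probability density $\varrho$ supported in $[-1,1]$, define

$$T_jw(x,t)=\int\varrho(\tau)\,w\big(X(t+\tau_j\tau;x,t),\,t+\tau_j\tau\big)\,d\tau,\qquad \tau_j=\tau_0(j/k)^{3/2}.$$

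Let $\bar k$ be the least power of two that is at least $\ell(k/\ell)^{1/200}$, and set

$$\Pi=\psi_{j_0}T_{j_0}\psi_{j_0}+\sum_{j_0\le j<\bar k}A_jT_jB_j, \tag{2.1}$$

where $j$ runs over powers of two. Our velocities will be bounded by a constant. We can therefore fix $j_0$ large and $\tau_0$ small so that $\Pi w(z)$ depends only on $w$ and $\tilde c$ within distance $d/30$ of $z$.

**Features.** A polynomial $f$ of degree at most $p$ on $\mathbb R^3$ has a unique polarization $\bar f$ on $(\mathbb R^3)^p$. It is symmetric, affine in each argument, and equal to $f$ on the diagonal. Put

$$\Lambda(w_1,\dots,w_p)=\int\phi_i\,\bar f(Dw_1,\dots,Dw_p).$$

If all arguments but one are smooth in $x$, integration by parts defines $\Lambda$ for a remaining argument in $L^2$. Given $p$ copies, define

$$\Theta_i(f)=\sum_{r=1}^p\Lambda(\Pi U_1,\dots,U_r,\dots,\Pi U_p)-(p-1)\Lambda(\Pi U_1,\dots,\Pi U_p). \tag{2.2}$$

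Only the $r$th argument is unsmoothed in the $r$th summand. The estimated features are $X_{ij}=\Theta_i(f_j)$.

### 2.2 Model Identification Stage

For a set $I$ of test functions and a tolerance $\zeta$, we solve the linear program

$$\min_\beta\|\beta\|_1\quad\text{subject to}\quad\max_{i\in I}\Big|y_i-\sum_jX_{ij}\beta_j\Big|\le\zeta. \tag{2.3}$$

The characteristics and the diffusion coefficient are unknown, so we alternate between the two stages a bounded number of times. Put

$$k_m=\eta^{-\frac25(9/10)^{25-m}},\qquad \Omega_m=\{z\in\Omega:\operatorname{dist}(z,\partial\Omega)\ge(m+1)d/30\}.$$

**Algorithm 1.** The constants $c_1,C_1$ are fixed in the proofs.

1. Convolve one copy with $\psi_b(x)\psi_b(t)$, where $b=\eta^{-4/13}$, to obtain $\hat u$. Solve (2.3) with all test functions, $X_{ij}=\int\phi_if_j(D\hat u)$ and $\zeta=C_1\eta^{1/14}$. Call the solution $\tilde\beta$, and set $\tilde u=\hat u$.
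2. For $m=0,\dots,25$, take $p$ unused copies. Set $\tilde c=\partial_1\tilde G(\tilde u,\tilde u_x)$ on $\Omega_m$, and extend it by nearest-point projection onto $\Omega_m$.
   - **(a)** If $\tilde\varepsilon\le k_m^{-2}$, take $k=\ell=k_m$ and all test functions. Replace $\tilde\beta$ by a solution of (2.3) with $\zeta=C_1k^{-5/2}$, and replace $\tilde u$ by $\Pi U_1$.
   - **(b)** Otherwise take $k=k_{25}$, $\ell=\max(1,\tilde\varepsilon^{-1/2})$ and $I=\{i:|\partial_2\tilde H(D\hat u(z_i))|\ge2c_1\}$. Replace $\tilde\beta$ by a solution of (2.3) with $\zeta=C_1k^{-5/2}$, and leave the loop.
3. Return $\hat\beta_j=\tilde\beta_j\mathbf 1\{|\tilde\beta_j|>\lambda\}$.

If a program is infeasible, return zero.

In case (a), the second-order terms are a small perturbation at frequencies up to $k$. In case (b), they damp the frequencies above $\ell$ on the selected discs. In both cases the relevant frequencies are transported along characteristics, which (2.1) exploits.

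## 3. Theory on Statistical Properties

We study **(S1)** recovery of the support $\mathcal S(\beta^*)=\{j:\beta_j^*\ne0\}$ and **(S2)** the error $\|\hat\beta-\beta^*\|_\infty$.

### 3.1 Conditions for the Theorems

**Condition 3.1 (Design Condition).** Consecutive $x_i$ are between $1/(C_0M)$ and $C_0/M$ apart. The extreme points are within $C_0/M$ of $0$ and $1$. The same holds for the $t_n$, with $N$ in place of $M$.

**Condition 3.2 (Smoothness Condition).** We have $\|\beta^*\|_2\le L$ and $\|u\|_{C^s(\Omega)}\le L$, where $s>2$. This norm bounds the derivatives in $(x,t)$ of order at most $\lceil s\rceil-1$, and the Hölder constants of exponent $s-\lceil s\rceil+1$ of the highest ones.

**Condition 3.3 (Restricted Eigenvalue Condition).** Let $\rho=|\partial_2H(Du)|$ if $\varepsilon>0$, and let $\rho\equiv1$ if $\varepsilon=0$. Then

$$\|\rho\,F_\Delta(Du)\|_{L^2(\Omega)}\ge\kappa\|\Delta\|_2\quad\text{whenever }\|\beta^*+\Delta\|_1\le\|\beta^*\|_1.$$

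Let $\mathcal P(s,L,\kappa)$ be the class of pairs $(u,\beta^*)$ satisfying (1.2) and Conditions 3.2 and 3.3. Condition 3.1 is assumed throughout.

The weight $\rho$ is normalized, so Condition 3.3 puts no lower bound on the diffusion. We have $\rho\equiv1$ for first-order equations and for equations with constant viscosity. For a fixed solution, the weight affects only the value of $\kappa$ unless $\rho$ vanishes on an open set. This follows by compactness, since the admissible $\Delta$ generate a closed polyhedral cone.

ZHM impose incoherence and a minimal eigenvalue on estimated features. The noiseless versions of these conditions, used by He et al. (2021), imply the unweighted form of ours.

**Proposition 3.1.** Let $\Gamma$ be the Gram matrix of the $f_j(Du)$ in $L^2(\Omega)$, and write $\mathcal S=\mathcal S(\beta^*)$. Suppose that Condition 3.2 holds, that $\Gamma_{\mathcal{SS}}\succeq C_{\min}I$, and that $\|\Gamma_{\mathcal S^c\mathcal S}\Gamma_{\mathcal{SS}}^{-1}\|_\infty\le1-\mu$, where $C_{\min},\mu>0$. Then Condition 3.3 holds with $\rho$ replaced by $1$ and $\kappa=\kappa(p,L,\mu,C_{\min})>0$.

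The unweighted condition also holds whenever $\Gamma$ is nonsingular, however correlated the features are.

### 3.2 Main Theory

**Theorem 3.2.** Let $s\ge9/4$. There are constants $C,\eta_0>0$, and a choice of the constants in Algorithm 1, with the following property. Suppose that $\nu\ge2$ and

$$\sigma\sqrt{\frac{\nu}{MN}}+M^{-s}+N^{-s}\le\eta\le\eta_0, \tag{3.1}$$

and take $\lambda=C\eta$. Then, for every pair in $\mathcal P(s,L,\kappa)$, with probability at least $1-Ce^{-\nu}$,

$$\mathcal S(\hat\beta)\subseteq\mathcal S(\beta^*).$$

**Theorem 3.3.** On the same event,

$$\|\hat\beta-\beta^*\|_\infty\le2\lambda.$$

In particular, the signed support is recovered exactly if all nonzero coefficients exceed $2\lambda$ in absolute value.

Taking $M\asymp N$ and $\nu=N^r$ gives the table in Section 1.2. The next two theorems show that neither the rate nor the smoothness can be improved. In both, $L$ is a sufficiently large constant and $\kappa$ a sufficiently small one.

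**Theorem 3.4.** Let $s>2$ and $\nu\ge2$. There is $c_2>0$ such that the following holds whenever

$$\delta=c_2\Big(\sigma\sqrt{\frac{\nu}{MN}}+M^{-s}\Big)\le1.$$

The class $\mathcal P(s,L,\kappa)$ contains two pairs with different supports. Their nonzero coefficients are all at least $\delta$, and their coefficient vectors differ by $\delta$ in one coordinate. Every test between them errs with probability at least $e^{-\nu}$ under one of them.

Hence, for $s\ge9/4$ and $M=O(N)$, the minimax estimation error and the smallest detectable coefficient both have order $\sigma\sqrt{\nu/(MN)}+M^{-s}$.

**Theorem 3.5.** Let $2<s<9/4$, let $\sigma>0$ be fixed, and let $M\asymp N$. There is $\gamma>0$ such that, for large $N$,

$$\inf_{\hat\beta}\ \sup_{\mathcal P(s,L,\kappa)}\mathbb P\big(\|\hat\beta-\beta^*\|_\infty\ge(MN)^{-1/2+\gamma}\big)\ge\tfrac14.$$

Finally, at the smoothness assumed by ZHM, we improve their rate even when only the unweighted condition holds.

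**Proposition 3.6.** Let $s=4$, and replace $\rho$ by $1$ in Condition 3.3. Under (3.1), there is an estimator satisfying the conclusions of Theorems 3.2 and 3.3 with $\lambda=C\eta^{4/5}$.

## 4. Examples

We revisit the equations of ZHM with $p=2$. Rescaling their domains to $\Omega$ changes only constants.

**Example 1: Transport equation.** Take $u_t=-2u_x$ and $u=2\sin(4x-8t)$. The Gram matrix is singular, because $u_{xx}=-16u$. However, $u_x$ is the only feature containing the harmonic $\cos(4x-8t)$. Any $\Delta\ne0$ with $F_\Delta(Du)=0$ therefore leaves the coefficient of $u_x$ unchanged and increases the $\ell_1$ norm. Condition 3.3 follows by compactness.

**Example 2: Burgers' equations.** For $u_t=-\frac12uu_x+\vartheta u_{xx}$, we have $\rho\equiv1$ for every $\vartheta\ge0$. Within $\mathcal P(s,L,\kappa)$, with $M\asymp N$ and fixed $\sigma$ and $\nu$, Theorem 3.3 detects a viscosity as small as a constant times $1/N$.

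**Example 3: The case-study model.** For $u_t=au_x+bu_{xx}^2$ with $b\ne0$, we have $\rho=2|u_{xx}|$. The equation is forward or backward parabolic according to the sign of $bu_{xx}$. Both types may occur in one solution. The weighted and unweighted conditions are equivalent unless $u_{xx}$ vanishes on an open set.

## 5. Conclusion

For second-order polynomial equations, the parametric rate is attainable exactly when $s\ge9/4$. In that range we have determined the minimax rate for all grids with $M=O(N)$. We have not determined the exact rate for $s<9/4$, the optimal dependence on $N$ when $N\ll M$, or whether the weight in Condition 3.3 is necessary for the parametric rate.

## A. Supplementary Material

### A.1 Some Important Lemmas

The lemmas are stated under the assumptions of Theorem 3.2, with $\eta_0$ sufficiently small. Extend $u$ by zero outside $\Omega$. For a copy $U$, write $\xi=U-u$. Put $c=\partial_1G(u,u_x)$ and $\|Z\|_{(\nu)}=(\mathbb E|Z|^\nu)^{1/\nu}$. Markov's inequality gives $|Z|\le e\|Z\|_{(\nu)}$ with probability at least $1-e^{-\nu}$.

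**Lemma A.1.** For deterministic $g\in L^2$, we have $\|\langle\xi,g\rangle\|_{(\nu)}\lesssim\eta\|g\|_2$. Suppose also that a family $(g_z)_{z\in\Omega}$ satisfies $\|g_z\|_2\le V$ and $\|g_z-g_{z'}\|_2\le V\eta^{-C}|z-z'|$. Then, with probability at least $1-2e^{-\nu}$,

$$\sup_z|\langle\xi,g_z\rangle|\lesssim\eta V\sqrt{\log(1/\eta)}.$$

**Lemma A.2.** The constants $c_1,d$ can be chosen so that $\rho$ varies by at most $c_1/2$ on each $B(z_i,3d)$, and so that the following holds. Suppose that $I$ contains every $i$ with $\rho(z_i)\ge3c_1$, that $\beta^*$ is feasible in (2.3), and that

$$\Big|X_{ij}-\int\phi_if_j(Du)\Big|\le \frac{c_1}{2\sqrt K}\qquad(i\in I,\ 1\le j\le K).$$

Then every solution $\beta$ of (2.3) satisfies $\|\beta-\beta^*\|_2\le4\zeta/c_1$.

The next lemma quantifies parabolic smoothing uniformly as the diffusion vanishes.

**Lemma A.3.** Suppose that $\rho\ge c_1$ on $B(z_i,3d)$, that $\ell\ge1$, and that $\varepsilon\ell^2\asymp1$. Then, on $B(z_i,2d)$,

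$$|\partial_x^au|\lesssim\ell^{a-9/4}\qquad(3\le a\le252). \tag{A.1}$$

**Lemma A.4.** Let $k_0\le k\le\eta^{-2/5}$, $1\le\ell\le k$ and $\varepsilon\lesssim\ell^{-2}$. Let $E$ be a set whose $d/30$-neighborhood $E'$ lies in $\Omega$. Suppose that $\tilde c$ is continuous, that its size and its Lipschitz constant in $x$ are $\lesssim1$, and that $|\tilde c-c|\lesssim1/\bar k$ on $E'$. Suppose also that either $\ell=k$ or (A.1) holds on $E'$. Then, with $\omega=k^{-5/4}$:

1. $\|\partial_x^a\Pi\|_{L^2\to L^2}\lesssim\bar k^a$ for $0\le a\le2$.
2. On $E$, $|u-\Pi u|+|\partial_x(u-\Pi u)|\lesssim\omega$ and $|\partial_x^2(u-\Pi u)|\lesssim\omega\ell$.
3. On $E$, $|\partial_x^a\Pi u|+\|\partial_x^a\Pi\xi\|_{(\nu)}\lesssim\ell^{(a-2)_+}$ for $0\le a\le4$.
4. $\omega\bar k^2\lesssim\ell\lesssim\bar k$.

**Lemma A.5.** Let $\Pi$ be any deterministic linear smoother with properties 1–4 on $E=\operatorname{supp}\phi_i$. Let $f=f^{(1)}+f^{(2)}$ have degree at most $p$. Suppose that $f^{(1)}$ is free of $v_2$ with coefficients $\lesssim1$, and that $f^{(2)}$ has coefficients $\lesssim\ell^{-2}$. Then

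$$\Big\|\Theta_i(f)-\int\phi_if(Du)\Big\|_{(\nu)}\lesssim\eta+\omega^2.$$

### A.2 Proofs

#### A.2.1 Proof of Lemma A.1

The interpolation is locally bounded and reproduces polynomials of total degree less than $s$. Hence $|\mathbb E\xi|\lesssim M^{-s}+N^{-s}\le\eta$.

Its basis functions are bounded, and their supports have bounded overlap and area $\lesssim1/(MN)$. By the Cauchy–Schwarz inequality, the Gaussian variable $\langle\xi,g\rangle$ has variance $\lesssim\sigma^2\|g\|_2^2/(MN)$. The first claim follows from (3.1).

For the centered field, Dudley's bound gives an expected supremum $\lesssim\sigma(MN)^{-1/2}V\sqrt{\log(1/\eta)}$. Gaussian concentration adds $C\sigma V\sqrt{\nu/(MN)}$, with probability at least $1-2e^{-\nu}$. ∎

#### A.2.2 Proof of Lemma A.2

Let $\Delta=\beta-\beta^*\neq0$. Feasibility of $\beta^*$ gives $\|\beta\|_1\le\|\beta^*\|_1$. The functions $\rho$ and $h=F_\Delta(Du)/\|\Delta\|_2$ have bounded $C^{1/4}$ norms. Condition 3.3 gives a point where $\rho|h|\ge\kappa$. For a suitable constant $c_1$, both $\rho$ and $|h|$ are at least $4c_1$ there.

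Choose $d$ so that both functions vary by at most $c_1/2$ over distance $10d$. Every point of $\Omega$ is within $7d$ of some $z_i$. Thus some $i\in I$ has $|\int\phi_ih|\ge c_1$. For that $i$,

$$\tfrac12c_1\|\Delta\|_2\le\Big|\sum_jX_{ij}\Delta_j\Big|\le2\zeta.\qquad∎$$

#### A.2.3 Proof of Lemma A.3

We use two classical facts (Ladyzhenskaya, Solonnikov and Ural'tseva, 1968; Lieberman, 1996).

**(R1)** Let $F$ be smooth. A classical solution of $u_t=F(Du)$, with Hölder continuous $Du$ and $u_t$, is smooth wherever $\partial_2F(Du)>0$. This follows from difference quotients and interior Schauder estimates.

**(R2)** Let $\mathcal Q'\Subset\mathcal Q$ be rectangles. Let a smooth $w$ solve $w_t-\mathcal Aw_{yy}-\mathcal Bw_y=\mathcal R$ on $\mathcal Q$, where $\mathcal A\ge a_0>0$ and $\|\mathcal A\|_{C^{1/4}}+\|\mathcal B\|_\infty\le a_1$. Then

$$\sup_{\mathcal Q'}|w_y|\le C(a_0,a_1,\mathcal Q,\mathcal Q')\Big(\sup_{\mathcal Q}|w|+\sup_{\mathcal Q}|\mathcal R|\Big).$$

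This is the interior $W_q^{2,1}$ estimate with $q>3$, followed by Sobolev embedding.

The function $\partial_2H(Du)$ has constant sign on the disc. After reversing time if necessary, it is positive. By (R1), $u$ is smooth there.

*Step 1: an equation without a quadratic gradient term.* Put $\Phi=H(Du)$, so that $u_t=G+\varepsilon\Phi$. Insert this equation and its first two $x$-derivatives into

$$\Phi_t=\partial_0H\,u_t+\partial_1H\,u_{tx}+\partial_2H\,u_{txx}.$$

Eliminate $u_{xxx}$ using $\partial_2H\,u_{xxx}=\Phi_x-\partial_0H\,u_x-\partial_1H\,u_{xx}$. The result is

$$\Phi_t=\varepsilon\,\partial_2H\,\Phi_{xx}+(c+\varepsilon\,\partial_1H)\Phi_x+P(Du),$$

where $P$ is a polynomial with bounded coefficients.

*Step 2: rescaling along a characteristic.* Fix $(x_0,t_0)\in B(z_i,2d)$, and solve $X'=-c(X,t)$ with $X(t_0)=x_0$. For a constant $r>0$, the tube $|t-t_0|\le r$, $|x-X(t)|\le r$ lies in $B(z_i,3d)$. Set $y=\ell(x-X(t))$, and use a subscript $0$ for evaluation at $y=0$. Define

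$$w(y,t)=\Phi(x,t)-\Phi_0(t_0-r)-\int_{t_0-r}^tP(Du)_0\,dt'.$$

Then $w_t-\mathcal Aw_{yy}-\mathcal Bw_y=\mathcal R$, where

$$\mathcal A=\varepsilon\ell^2\partial_2H,\qquad \mathcal B=\ell(c-c_0)+\varepsilon\ell\,\partial_1H,\qquad \mathcal R=P(Du)-P(Du)_0.$$

Here $\mathcal A\asymp1$, its $C^{1/4}$ norm is bounded, and $|\mathcal B|\lesssim1+|y|$. Since $Du\in C^{1/4}$, both $|\mathcal R|$ and $|w(y,t_0-r)|$ are $\lesssim\ell^{-1/4}|y|^{1/4}$. On $|y|=r\ell$, we have $|w|\lesssim1$.

For large constants $C,C'$, the function

$$C\ell^{-1/4}e^{C'(t-t_0+r)}(1+y^2)$$

is a supersolution for the sources $\pm\mathcal R$, and it dominates $|w|$ on the parabolic boundary. The maximum principle gives $|w|\lesssim\ell^{-1/4}$ for $|y|\le r$. By (R2), $|w_y|\lesssim\ell^{-1/4}$ on a smaller fixed rectangle around $(0,t_0)$.

*Step 3: induction.* Suppose that $|\partial_y^aw|\lesssim\ell^{-1/4}$ for $1\le a\le m$. Repeatedly differentiate the identities

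$$\partial_yu=u_x/\ell,\qquad\partial_yu_x=u_{xx}/\ell,\qquad \partial_2H\,\partial_yu_{xx}=w_y-\partial_0H\,\partial_yu-\partial_1H\,\partial_yu_x.$$

For $1\le a\le m$, they give $|\partial_y^au_{xx}|\lesssim\ell^{-1/4}$ and $|\partial_y^au|+|\partial_y^au_x|\lesssim\ell^{-1}$. Consequently $\partial_y^a\mathcal A$ and $\partial_y^a\mathcal B$ are bounded for $a\le m$, and $|\partial_y^m\mathcal R|\lesssim\ell^{-1/4}$.

By the Leibniz rule, $W=\partial_y^mw$ satisfies

$$W_t-\mathcal AW_{yy}-(\mathcal B+m\mathcal A_y)W_y=O(\ell^{-1/4}).$$

Now (R2) gives the next derivative on a smaller rectangle. After finitely many steps, $\partial_x^au=\ell^{a-2}\partial_y^{a-2}u_{xx}$ yields (A.1) at $(x_0,t_0)$. ∎

#### A.2.4 Proof of Lemma A.4

Put $Q=k/\ell$ and $\theta=1/200$, so that $\bar k\asymp\ell Q^\theta$. Property 4 follows from $\omega\bar k^2/\ell\asymp\ell^{-1/4}Q^{2\theta-5/4}$. The first term of (2.1) obeys the bounds below with the constant $j=j_0$, so we discuss only the sum.

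*Step 1: operator norms.* The flow and its inverse have bounded Jacobians, so $\|T_j\|_{L^2\to L^2}\lesssim1$. For $a\ge1$, sum the bounds $\|\partial_x^aA_jT_jB_j\|\lesssim j^a$. For $a=0$, use

$$\sum_j|\langle T_jB_jw,A_j^*g\rangle|\lesssim\Big(\sum_j\|B_jw\|_2^2\Big)^{1/2}\Big(\sum_j\|A_j^*g\|_2^2\Big)^{1/2}\lesssim\|w\|_2\|g\|_2.$$

The last step is Plancherel's theorem, since both kernels are smooth and have mean zero. This proves property 1.

*Step 2: each frequency band is transported.* Fix $(x_0,t)$. Write $u(\cdot,t)=P+R$, where $P$ is the quadratic Taylor polynomial at $x_0$. For $|x-x_0|\le1/j$, we have $|R|\lesssim j^{-9/4}$ and $|R'|\lesssim j^{-5/4}$. Between $(P,P')$ and $(u,u_x)$, the function $\partial_1G$ differs from $c(x_0,t)$ by $O(1/j)$. Therefore

$$G(u,u_x)-c(x_0,t)u_x=G(P,P')-c(x_0,t)P'+O(j^{-9/4}).$$

The polynomial on the right has bounded coefficients, so $B_j$ maps it to $O(j^{-3})$ at $x_0$. Also $|B_j[H(Du)]|\lesssim j^{-1/4}$. Equation (1.2) now gives

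$$|(\partial_t-c\,\partial_x)B_ju|\lesssim j^{-9/4}(1+\varepsilon j^2).$$

Since $|\partial_xB_ju|\lesssim j^{-5/4}$ and $j<\bar k$, the same bound holds with $\tilde c$ in place of $c$. Moreover, $1+\varepsilon j^2\lesssim Q^{2\theta}$. Integration along the estimated flow yields

$$|(1-T_j)B_ju|\lesssim\tau_jj^{-9/4}Q^{2\theta}.$$

Let $S=\psi_{\bar k}\psi_{\bar k}$, which is (2.1) with every $T_j$ removed. Summing over $j$ gives, for $1\le a\le4$,

$$|\partial_x^a(S-\Pi)u|\lesssim k^{-3/2}\bar k^{a-3/4}Q^{2\theta}\asymp\omega\ell^{a-1}Q^{\theta(a+5/4)-1/4}\le\omega\ell^{a-1}.$$

The bound for $a=1$ also holds for $a=0$.

*Step 3: the remaining frequencies.* If $\ell=k$, Hölder smoothness gives $|\partial_x^a(u-Su)|\lesssim k^{a-9/4}=\omega\ell^{a-1}$ for $a\le2$. If (A.1) holds, Taylor's formula gives the same bound:

$$|\partial_x^a(u-Su)|\lesssim\bar k^{-250}\ell^{a+250-9/4}\asymp\ell^{a-9/4}Q^{-5/4}=\omega\ell^{a-1}.$$

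In both cases, $|\partial_x^aSu|\lesssim\ell^{a-9/4}$ for $a=3,4$. Since $\omega\ell^{a-1}\le\ell^{a-9/4}$, property 2 and the deterministic part of property 3 follow.

*Step 4: noise.* The kernel of $\partial_x^aA_jT_jB_j$ at $(x,t)$ is

$$(x',t')\longmapsto\frac1{\tau_j}\varrho\Big(\frac{t'-t}{\tau_j}\Big)\int A_j^{(a)}(x-y)\,B_j\big(X(t';y,t)-x'\big)\,dy.$$

By Minkowski's inequality, its $L^2$ norm is $\lesssim j^{a+1/2}\tau_j^{-1/2}\asymp k^{3/4}j^{a-1/4}$. Thus the kernel $g_z^{(a)}$ of $\partial_x^a\Pi$ satisfies

$$\|g_z^{(a)}\|_2\lesssim k^{3/4}\bar k^{a-1/4}\qquad(1\le a\le4), \tag{A.2}$$

and the bound for $a=1$ again covers $a=0$. As $\eta\le k^{-5/2}$, Lemma A.1 gives

$$\|\partial_x^a\Pi\xi\|_{(\nu)}\lesssim\ell^{a-2}Q^{\theta(a-1/4)-7/4}\le\ell^{a-2}\qquad(1\le a\le4).$$

This completes property 3.

For later use, note that the flow is Lipschitz in its starting point and starting time. The displayed kernels are therefore Lipschitz in $z$ in $L^2$, with constants bounded by a power of $1/\eta$. ∎

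#### A.2.5 Proof of Lemma A.5

Put $\bar u=\Pi u$. Single out one argument of $\Lambda$, and suppose that each other argument is $\bar u$ or some $\Pi U_r$, with distinct indices $r$. Adding $h$ to the selected argument changes $\Lambda$ by $\langle h,g\rangle$, where

$$g=\sum_{a=0}^2(-\partial_x)^a(\phi_i\bar f_a).$$

Here $\bar f_a$ is the derivative of $\bar f$ in coordinate $a$ of the selected argument.

Expand $g$ by the Leibniz rule. Each term contains at most one factor $\partial_x^{a_r}w_r$ from each other argument. Terms from $f^{(1)}$ have all $a_r\le2$. Terms from $f^{(2)}$ have $\sum_r(a_r-2)_+\le2$ and a coefficient $\lesssim\ell^{-2}$. The factors are independent, so property 3 gives $\|g(z)\|_{(\nu)}\lesssim1$. Since $\nu\ge2$, Minkowski's inequality gives

$$\big\|\,\|g\|_2\big\|_{(\nu)}\lesssim1. \tag{A.3}$$

We now remove the noise from (2.2), one copy at a time. In each step, we apply Lemma A.1 conditionally on the other copies.

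First, replace each unsmoothed $U_r$ by $u$. The change is $\langle\xi_r,g\rangle$, which is $O(\eta)$ in $\|\cdot\|_{(\nu)}$ by (A.3).

Second, replace each $\Pi U_r$ by $\bar u$ in the last term of (2.2). The change is $\langle\xi_r,\Pi^*g\rangle$, which is $O(\eta)$ by (A.3) and property 1.

Third, make the same replacements in the terms that now have $u$ as one argument. Write that argument as $\bar u+(u-\bar u)$. The part containing $\bar u$ is handled as in the second step. The other part is

$$\sum_{a,b}\big\langle\xi_r,\ (\partial_x^b\Pi)^*\big[\phi_i\,\bar f_{ab}\,\partial_x^a(u-\bar u)\big]\big\rangle,$$

where $\bar f_{ab}$ is the mixed derivative in the two arguments concerned. For $f^{(1)}$, only $a,b\le1$ occur, and the bound is $\eta\bar k\omega$. For $f^{(2)}$, the bound is $\eta\ell^{-2}\bar k^2\omega\ell$. Both are $\lesssim\eta$ by property 4.

What remains is

$$p\Lambda(u,\bar u,\dots,\bar u)-(p-1)\Lambda(\bar u,\dots,\bar u)=\int\phi_i\big[f(D\bar u)+\nabla f(D\bar u)\cdot(Du-D\bar u)\big].$$

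Both $Du$ and $D\bar u$ are bounded. By Taylor's formula and property 2, this differs from $\int\phi_if(Du)$ by $O(\omega^2+\ell^{-2}(\omega\ell)^2)=O(\omega^2)$. ∎

#### A.2.6 Proof of Theorems 3.2 and 3.3

We intersect a bounded number of events, each failing with conditional probability at most $2e^{-\nu}$. We show by induction that, at the start of each round $m$ that is reached,

$$\|\tilde\beta-\beta^*\|_2\le k_m^{-2.2},\qquad |\tilde u-u|+|\tilde u_x-u_x|\le k_m^{-1.1},\qquad|\tilde u_{xx}|\le L+1, \tag{A.4}$$

the last two bounds holding on $\Omega_m$. By Lemma A.1, the responses satisfy $|y_i-\int\phi_iF_{\beta^*}(Du)|\lesssim\eta$ throughout.

*Initialization.* For $a\le2$, the estimate $\partial_x^a\hat u$ has bias $\lesssim b^{a-9/4}$ on $\Omega_0$. By Lemma A.1, its uniform noise is $\lesssim\eta b^{a+1}\sqrt{\log(1/\eta)}$. Thus

$$\sup_{\Omega_0}|D\hat u-Du|\lesssim\eta^{1/13}\sqrt{\log(1/\eta)}=o(\eta^{1/14}).$$

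So $\beta^*$ is feasible, and Lemma A.2 gives $\|\tilde\beta-\beta^*\|_2\lesssim\eta^{1/14}$. Since $0.071<(9/10)^{25}<0.072$, we have $k_0^{-2.2}\ge\eta^{0.064}$. This proves (A.4) for $m=0$.

*One round.* Condition on the earlier copies and assume (A.4). Then $\tilde c$ is bounded and Lipschitz in $x$, and $|\tilde c-c|\lesssim k_m^{-1.1}$ on $\Omega_m$. We check the hypotheses of Lemma A.4 in each case.

In case (a), we have $\varepsilon\le2k_m^{-2}$ and $\bar k\asymp\ell=k=k_m$. The lemma applies with $E=\Omega_{m+1}$, which contains the supports of all test functions.

In case (b), (A.4) shows that $|\varepsilon/\tilde\varepsilon-1|$ and the coefficients of $\tilde H-H$ are $\lesssim k_m^{-0.2}$. Hence $\varepsilon\ell^2\asymp1$, and $|\partial_2\tilde H(D\hat u(z_i))|$ is within $c_1/2$ of $\rho(z_i)$. It follows that $I$ contains every $i$ with $\rho(z_i)\ge3c_1$. It also follows that $\rho\ge c_1$ on $B(z_i,3d)$ for $i\in I$, so Lemma A.3 gives (A.1). Finally, $\ell\le k_m$, and therefore

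$$\bar k\lesssim k_mk_{25}^{1/200}\le k_mk_0^{0.1}\le k_m^{1.1}.$$

Thus $|\tilde c-c|\lesssim1/\bar k$, and Lemma A.4 applies with $E=\operatorname{supp}\phi_i$ for each $i\in I$.

In both cases $\eta\le\omega^2=k^{-5/2}$. Apply Lemma A.5 to $F_{\beta^*}$ and to each $\ell^{-2}f_j$. Since $\Theta_i$ is linear in $f$, we obtain, for $i\in I$,

$$\Big|y_i-\sum_jX_{ij}\beta_j^*\Big|\lesssim k^{-5/2},\qquad\Big|X_{ij}-\int\phi_if_j(Du)\Big|\lesssim\ell^2k^{-5/2}\le k^{-1/2}.$$

The constants here do not depend on $C_1$. Choose $C_1$ large enough that $\beta^*$ is feasible. By Lemma A.2, the updated coefficients satisfy

$$\|\tilde\beta-\beta^*\|_2\lesssim k^{-5/2}. \tag{A.5}$$

*Closing the induction.* Suppose that case (a) occurred with $m<25$. Then $k_{m+1}=k^{10/9}$ and $\eta\le k^{-25/9}$. The right side of (A.5) is $o(k^{-22/9})=o(k_{m+1}^{-2.2})$.

By property 2, (A.2) and Lemma A.1, the function $\Pi U_1$ and its first $x$-derivative have errors on $\Omega_{m+1}$ bounded by a constant times

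$$k^{-5/4}+\eta k^{3/2}\sqrt{\log(1/\eta)}=o(k^{-11/9})=o(k_{m+1}^{-1.1}).$$

Its second $x$-derivative has error $\lesssim k^{-1/4}+\eta k^{5/2}\sqrt{\log(1/\eta)}=o(1)$. This proves (A.4) for $m+1$.

*Thresholding.* The last round always uses $k=k_{25}=\eta^{-2/5}$. By (A.5), $\|\tilde\beta-\beta^*\|_\infty\le C\eta=\lambda$. Thresholding at $\lambda$ removes every false term and changes each coordinate by at most $\lambda$. It keeps, with the correct sign, every coordinate with $|\beta_j^*|>2\lambda$. ∎

#### A.2.7 Proof of Theorem 3.4

Choose a smooth $f$ on $\mathbb R$ such that $(f,f',f'')$ passes through every point of $\{0,\dots,p\}^3$ on $[0,1]$. No nonzero polynomial of degree at most $p$ vanishes on this set.

Consider any $u$ that is bounded in $C^s$ and whose initial value is sufficiently close to $f$ in $C^2$. For each unit vector $\Delta$, the function $|F_\Delta(Du)|$ is bounded below at some point of the line $t=0$. By Hölder continuity, its $L^2$ norm is bounded below. All equations used next are of first order, so Condition 3.3 holds for them.

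Suppose first that $\sigma\sqrt{\nu/(MN)}\ge M^{-s}$. Compare $u^0=f(x)$ and $u^1=f(x)+\delta t$, which solve $u_t=0$ and $u_t=\delta$. The Gaussian means are at distance at most $\delta\sqrt{MN}\le2c_2\sigma\sqrt\nu$. For $c_2\le1/2$, the larger error probability of any test is at least $\mathbb P(N(0,1)>\sqrt\nu/2)\ge e^{-\nu}$.

Otherwise $\delta\le2c_2M^{-s}$. Put $a=1/(4C_0M)$, and choose $\chi\in C_c^\infty(-1,2)$ equal to one on $[0,1]$. Define

$$g(y)=-\frac\delta a\sum_i(y-x_i)\,\chi\Big(\frac{y-x_i}a\Big).$$

The summands have disjoint supports. Thus $\|g\|_{C^s}\lesssim\delta a^{-s}\lesssim c_2$, and $g(x_i+at)=-\delta t$ for $0\le t\le1$. The functions

$$u^0=f(x+at),\qquad u^1=(f+g)(x+at)+\delta t$$

solve $u_t=au_x$ and $u_t=au_x+\delta$, and they agree at every sampling point. For small $c_2$, both belong to the class and $\delta\le a$. Every test errs with probability at least $1/2$ under one of them. ∎

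#### A.2.8 Proof of Theorem 3.5

The smoothness classes are nested up to a constant in $L$, so we may assume that $2.1<s<9/4$. Put $R=MN$. For a large constant $B_0$, set

$$k=B_0R^{3/(8s-3)},\qquad\alpha=k^{-s},\qquad b=(k^3/R)^{1/2},\qquad\delta=\alpha^2k^2/2.$$

Then $b\to0$, $kb\to\infty$, $k/M\to0$ and $\alpha k^2\to0$.

*Step 1: the solutions.* Cover $[0,3]$ by consecutive intervals $J_i$ of length $b$. Take smooth $\chi_i$ supported inside $J_i$, equal to one at distance more than $1/k$ from its endpoints, with $|\chi_i^{(a)}|\lesssim k^a$. For independent uniform phases $\omega_i\in[0,2\pi]$, put

$$g(y)=\alpha\sum_i\chi_i(y)\cos(ky+\omega_i).$$

Solve $w_\tau=w_y^2/2$ with $w(\cdot,0)=g$ for $0\le\tau\le2$. Write $w(y,\tau)=\alpha\hat w(ky,\alpha k^2\tau)$. Then $\hat w$ solves the same equation, with initial derivatives of each order bounded, over a time interval that shrinks to zero. The method of characteristics gives a smooth solution whose derivatives of each order are bounded. Consequently,

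$$|\partial_y^a\partial_\tau^{a'}w|\lesssim\alpha k^{a+a'},\qquad w=g+\tfrac\tau2(g')^2+O(\alpha^3k^4). \tag{A.6}$$

The endpoints of $J_i$ are stationary characteristics. Hence $w$ on $J_i\times[0,2]$ depends only on $\omega_i$.

With $\tau=e^t-1$, define

$$u^0=e^t\Big(x+\frac{(1+\delta)\tau}2\Big),\qquad u^\omega=e^t\Big(x+\frac\tau2+w(x+\tau,\tau)\Big).$$

Direct differentiation gives

$$u^0_t=u^0+\tfrac{1+\delta}2(u_x^0)^2,\qquad u^\omega_t=u^\omega+\tfrac12(u_x^\omega)^2.$$

*Step 2: membership in the class.* Interpolating between the $C^2$ and $C^3$ bounds in (A.6) shows that the $C^s$ norms are bounded. Both $Du^0$ and $Du^\omega$ converge uniformly to $(e^t(x+\tau/2),e^t,0)$. The first two coordinates of this limit fill a set with nonempty interior. So $F_\Delta$ vanishes on the limit only if $\Delta$ is supported on monomials containing $v_2$.

Both equations have the same support $\mathcal S$, with positive coefficients. Every $\Delta$ in Condition 3.3 therefore lies in the closed cone

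$$\sum_{j\in\mathcal S}\Delta_j+\|\Delta_{\mathcal S^c}\|_1\le0.$$

This cone contains no nonzero vector supported on monomials containing $v_2$. Compactness gives Condition 3.3 with a fixed $\kappa$ for large $N$.

*Step 3: indistinguishability.* Let $\|\cdot\|_{\rm grid}$ be the Euclidean norm over the sampling points, and let $\bar u=\mathbb Eu^\omega$. We have $\mathbb Eg=0$ everywhere, and $\mathbb E(g')^2=\delta$ except within $1/k$ of an endpoint. These layers contain a fraction $\lesssim1/(kb)$ of the sampling points, and $\mathbb E(g')^2\lesssim\delta$ on them. By (A.6),

$$\|u^0-\bar u\|_{\rm grid}^2\lesssim R\alpha^6k^8+\frac{R\delta^2}{kb}\lesssim o(1)+B_0^{(3-8s)/2}.$$

The first term tends to zero because $s>2.1$.

Next, $u^\omega-\bar u=\sum_iV_i(\omega_i)$. The $V_i$ are centered, have disjoint supports, and satisfy $\|V_i\|_{\rm grid}^2\lesssim Rb\alpha^2$. Let $\omega'$ be an independent copy of $\omega$. The chi-squared divergence of the mixture from the Gaussian law with mean $\bar u$ satisfies

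$$1+\chi^2=\prod_i\mathbb E\exp\big(\sigma^{-2}\langle V_i(\omega_i),V_i(\omega_i')\rangle_{\rm grid}\big)\le\exp\big(C\sigma^{-4}R^2b\alpha^4\big),$$

by Hoeffding's lemma. Here $R^2b\alpha^4=B_0^{(3-8s)/2}$.

For large $B_0$, the mixture is therefore within total variation distance $1/2$ of the law under $u^0$. The coefficients of $u_x^2$ differ by $\delta/2$. Under one of the two hypotheses, every estimator has error at least $\delta/4$ with probability at least $1/4$. Finally,

$$\delta\asymp R^{-6(s-1)/(8s-3)},\qquad\frac{6(s-1)}{8s-3}<\frac12\quad\text{for }s<\frac94.\qquad∎$$

#### A.2.9 Proofs of Propositions 3.1 and 3.6

For Proposition 3.1, we use the dual certificate of Fuchs (2004). The case $\mathcal S=\emptyset$ is trivial. Otherwise, let $g$ be the combination of the $f_j(Du)$, $j\in\mathcal S$, with coefficients $\Gamma_{\mathcal{SS}}^{-1}\operatorname{sign}(\beta^*_{\mathcal S})$. Then $\|g\|_2^2\le K/C_{\min}$. Moreover, $\langle g,f_j(Du)\rangle$ equals $\operatorname{sign}(\beta_j^*)$ on $\mathcal S$, and has absolute value at most $1-\mu$ off $\mathcal S$.

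If $\|\beta^*+\Delta\|_1\le\|\beta^*\|_1$, convexity gives $\langle\operatorname{sign}\beta^*_{\mathcal S},\Delta_{\mathcal S}\rangle\le-\|\Delta_{\mathcal S^c}\|_1$. Hence

$$\mu\|\Delta_{\mathcal S^c}\|_1\le|\langle g,F_\Delta(Du)\rangle|\le\sqrt{K/C_{\min}}\,\|F_\Delta(Du)\|_2.$$

Also, $\sqrt{C_{\min}}\|\Delta_{\mathcal S}\|_2\le\|F_\Delta(Du)\|_2+C\|\Delta_{\mathcal S^c}\|_1$. The two inequalities prove the claim.

For Proposition 3.6, let $\Pi$ be convolution with $\psi_{\bar k}(x)\psi_{\bar k}(t)$, where $\bar k=\eta^{-1/5}$. Put $\ell=1$ and $\omega=\bar k^{-2}$. On the supports of the test functions, $|\partial_x^a(u-\Pi u)|\lesssim\bar k^{a-4}$ for $a\le2$. For $a\le4$, the function $\partial_x^a\Pi u$ is bounded and $\|\partial_x^a\Pi\xi\|_{(\nu)}\lesssim\eta\bar k^{a+1}\le1$.

Thus properties 1–4 hold, and Lemma A.5 bounds every feature error by $C\eta^{4/5}$. Solve (2.3) once, with all test functions and $\zeta=C_1\eta^{4/5}$. Lemma A.2, applied with $\rho\equiv1$, bounds the coefficient error by $C\eta^{4/5}$. Thresholding as in Section A.2.6 completes the proof. ∎
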